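\documentclass[12pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{notation}{Notation}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{A quantitative impossibility of ranking \\ in random generalized tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
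\maketitle

\begin{abstract}
The players of a generalized tournament need not meet the same opponents. Two requirements for ranking them are known to be incompatible. Self-consistency rewards better results and stronger opponents, while order preservation demands that an order shared by the two halves of a season survives in the whole season. We ask how often they conflict. Each of $n$ players meets $m$ random opponents in each half, and the results are drawn independently from a symmetric distribution on $k$ outcomes. Let $m$ be a large constant and let $n \to \infty$. Then any neutral and self-consistent scoring method violates order preservation, with probability tending to one, for a share of the pairs of order at least $m^{-(k-1)}$. An iterated Buchholz method shows that this order is exact. Among neutral methods that leave almost no ties, the same method also has the asymptotically smallest constant: with wins and losses only, the minimal share is $(1+o(1))/(12\pi m)$.

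\medskip
\noindent\textbf{\emph{JEL} classification number}: C44, D71

\noindent\textbf{\emph{MSC} class}: 91B14, 05C80, 60C05
\end{abstract}

\section{Introduction}

This paper studies the ranking of players who have met only a small part of the field, as in an open chess tournament. Points alone leave many ties in such a competition, and they ignore the strength of the opponents. Organizers therefore use further criteria, such as the Buchholz score, the sum of the opponents' points. But then a player may be ahead of a rival in both halves of a season and still finish behind that rival.

\citet{Csato2019b} has proved that this cannot be avoided: no scoring method satisfies both \emph{self-consistency} \citep{CS1997} and \emph{order preservation} \citep{GHL2014}. Self-consistency is also incompatible with independence of irrelevant matches \citep{Csato2019a}. Both proofs rest on examples with four players. As \citet{Csato2019b} points out, such a result leaves room for a method that fails only occasionally, and the survey of \citet{DCG2025} notes that the axioms may be compatible on restricted domains. We know of no earlier bound on the frequency of the conflict.

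The corresponding question on Arrow's theorem has been answered by \citet{Kalai2002} and \citet{Mossel2012}. Furthermore, \citet{MOO2010} have shown that, with three alternatives, majority asymptotically minimizes the probability of a cycle among neutral pairwise rules with small influences. Our setting has an additional difficulty, since a scoring method may use the whole network of matches in an arbitrary way. Tie-breaking has been discussed from other perspectives, too: \citet{Freixas2022} proposes an alternative to the Buchholz score, and \citet{Feys2026} shows that symmetric inputs exclude strict anonymous tie-breaking.

We consider a season in which each of $n$ players meets $m$ random opponents in each half. The results are independent and identically distributed, in analogy with the impartial culture of voting theory. The number $m$ is large but fixed, and $n \to \infty$. Let $\tau_m$ be the probability that two independent series of $m$ results contain each outcome equally often. It is of order $m^{-(k-1)/2}$ if a match has $k$ outcomes. Three results are proved, each holding with probability tending to one.

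First, any neutral and self-consistent method violates order preservation for at least a share $c\tau_m^2$ of all pairs, where $c>0$ depends only on the distribution of a result (Theorem~\ref{T1}). So almost every large season is a counterexample, and it contains a quadratic number of violations. Second, if a neutral method leaves almost no ties, then $c$ can be taken arbitrarily close to $1/12$ for large $m$, and a self-consistent iteration of the Buchholz rule attains this constant (Theorem~\ref{T2}). Third, such a method can approach the constant only if it compares almost all pairs of players with equal records in both halves by a score of the Buchholz type (Theorem~\ref{T3}).

The constant has a short explanation. To separate two players with the same record, a neutral method must look at least two matches away from them. Two consecutive matches both belong to the first half with probability about $1/4$. Hence the information used in a half has correlation at most about $1/2$ with the information used in the season. For normal variables, their signs then have correlation at most $1/3$, and the probability of a reversal is at least $(1-2/3)/4 = 1/12$.

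The reduction of a paradox to correlations follows \citet{Kalai2002}, and the use of Borell's inequality follows \citet{MOO2010}. The main new steps are to show that self-consistency must break a fixed proportion of the ties, and that distant parts of the network cannot help a neutral method.

Section~\ref{S2} presents the axioms and the model. Section~\ref{S3} analyses the iterated Buchholz method. Section~\ref{S4} deals with ties, and Section~\ref{S5} with neutral methods. The main theorems are derived in Section~\ref{S6}, and Section~\ref{S7} concludes.

\section{The ranking problem and random seasons} \label{S2}

\subsection{Scoring methods and axioms}

A \emph{ranking problem} $A=(N,R,M)$ consists of a set of players $N=\{1,\dots,n\}$, a symmetric matrix $M$ and a skew-symmetric matrix $R$ with $|r_{ij}| \le m_{ij}$. Here $m_{ij}$ is the number of matches between $i$ and $j$, and $r_{ij}$ is the sum of the results of $i$ in them. A single result lies in $[-1,1]$. The problem is \emph{unweighted} if $m_{ij} \le 1$ for all $i,j$. Problems on the same players are added by adding their matrices. A \emph{scoring method} $f$ assigns a number $f_i(A)$ to each player of each problem.

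\begin{axiom}
\emph{Neutrality} ($NEU$): Relabelling the players permutes their scores accordingly.
\end{axiom}

\begin{axiom}
\emph{Self-consistency} ($SC$) \citep{CS1997}: Suppose that the matches of $i$ can be paired one-to-one with those of $j$ so that, in each pair, both the result of $i$ and the score of its opponent are at least as high as those of $j$. Then $f_i \ge f_j$, and $f_i>f_j$ if any of these inequalities is strict.
\end{axiom}

In the case of repeated matches, $r_{ij}$ may be divided among them in any way. Our lower bounds use $SC$ only on unweighted problems, where no such choice arises.

\begin{notation}
For two problems $A_1,A_2$, let $A_0=A_1+A_2$ and
\[
\Delta_h(i,j)=\sgn\bigl(f_i(A_h)-f_j(A_h)\bigr), \qquad h=0,1,2.
\]
\end{notation}

\begin{axiom}
\emph{Order preservation} ($OP$) \citep{GHL2014,Csato2019b}: Let every player have $m$ matches in both $A_1$ and $A_2$. If a pair of players has $\Delta_1\Delta_2 \ge 0$, then $\Delta_0=\sgn(\Delta_1+\Delta_2)$.
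\end{axiom}

Let $\av{\cdot}$ denote the average over the $n^2$ ordered pairs. Let $\mathbf{1}_V$ indicate that a pair violates this implication, and $\mathbf{1}_T$ that it is tied in all three problems. We study the shares $V(f)=\av{\mathbf{1}_V}$ and $T(f)=\av{\mathbf{1}_T}$. Checking the possible signs gives
\begin{align}
4\cdot\mathbf{1}_V+\mathbf{1}_T &\ge 1+\Delta_1\Delta_2-\Delta_0(\Delta_1+\Delta_2), \label{e1}\\
4\cdot\mathbf{1}_V &\ge |\Delta_1+\Delta_2|-\Delta_0(\Delta_1+\Delta_2), \label{e2}\\
|\Delta_0| &\le \mathbf{1}_V+\max\{|\Delta_1|,|\Delta_2|\}. \label{e3}
\end{align}
There is equality in \eqref{e1} if none of the three signs is zero.

\subsection{Random seasons}

Fix a set $\Omega=-\Omega \subset [-1,1]$ of $k \ge 2$ outcomes, with probabilities $p_o=p_{-o}>0$. All constants may depend on this distribution.

\begin{definition}
\emph{Random season}: Let $n$ be even. The schedules of $A_1$ and $A_2$ are a uniformly chosen pair of edge-disjoint $m$-regular simple graphs on $N$. The results of the matches are independent with distribution $p$.
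\end{definition}

A statement holds \emph{asymptotically almost surely} (a.a.s.) if its probability tends to one as $n \to \infty$ with $m$ fixed.

\begin{axiom}
\emph{Decisiveness}: For each $m \ge 3$, the share of pairs tied in $A_1$ tends to zero in probability.
\end{axiom}

The \emph{record} of a player lists how many times it has obtained each outcome. Let $L_h(i,j)$ indicate that $i$ and $j$ have the same record in $A_h$. A pair is \emph{level} if $L=L_1L_2$ equals one. Note that $L=L_0L_1$. The average over level pairs is denoted by $[x]=\av{Lx}/\av{L}$. We also put
\[
\beta_0=[\,|\Delta_0|\,], \qquad \beta_h=\av{L_h|\Delta_h|}/\av{L_h} \quad (h=1,2).
\]
Thus $\beta_1$ is the proportion of untied pairs among those with the same record in $A_1$.

Let $\tau_m$ be the probability that two independent records of $m$ matches coincide. By the local limit theorem,
\[
\tau_m \sim (4\pi m)^{-(k-1)/2} \prod_{o \in \Omega} p_o^{-1/2} \qquad (m \to \infty).
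\]

\begin{example}
With wins and losses only, all seasons are equally likely and $\tau_m^2 \sim 1/(\pi m)$. With equally likely wins, draws and losses, $\tau_m^2 \sim 27/(16\pi^2m^2)$.
\end{example}

\subsection{The configuration model}

Give each player $2m$ half-edges. A \emph{split} colours $m$ half-edges of each player red and the other $m$ blue. Choose a split uniformly, match the half-edges of each colour uniformly, and give the edges independent results. The red edges form $A_1$, the blue edges form $A_2$, and $A_0$ is the union without the colours.

The $\ell$-\emph{ball} of a player consists of the edges that can be reached in at most $\ell$ steps, with their results. Its \emph{type} is its rooted isomorphism class. We use two standard facts; see \citet{Wormald1999} for the model and the methods.
\begin{itemize}
\item[(F1)] The probability that $A_0$ is simple is bounded away from zero, and conditioning on this event gives the random season.
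\item[(F2)] The share of players with a given coloured $\ell$-ball converges to its probability in the associated random tree, and any fixed deviation is exponentially unlikely in $n$. This also holds with more colours if the colourings of different players are independent and identically distributed, subject to parity. (The concentration follows from Azuma's inequality, as switching two edges changes a bounded number of balls.)
\end{itemize}
By (F1), a.a.s.\ statements may be proved in the configuration model, where all scores are set to zero on non-simple graphs. In the associated tree, each inner vertex has $m$ edges of each colour and the results are independent. In particular, $\av{L_1}, \av{L_2} \to \tau_m$ and $\av{L} \to \tau_m^2$ in probability.

\section{A self-consistent method with few violations} \label{S3}

\begin{definition}
\emph{Iterated Buchholz method}: In an unweighted problem, let
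\[
w_i=\sum_{j:\,m_{ij}=1} \bigl(r_{ij},r_{ij}^2,\dots,r_{ij}^{k-1}\bigr).
\]
In other problems, let $w_i$ be the row sum $s_i=\sum_j r_{ij}$. The score $f^B_i$ is the number of players $j$ whose sequence
\[
x_j=\bigl(w_j,(Mw)_j,(M^2w)_j,\dots\bigr)
\]
is lexicographically smaller than $x_i$.
\end{definition}

With wins and losses only, the criteria are the points, the Buchholz score, the sum of the opponents' Buchholz scores, and so on. If all players have equally many matches, this is the ranking given by the generalized row sum of \citet{Chebotarev1994} with a sufficiently small parameter. With draws, the number of wins is in effect consulted before the Buchholz score.

\begin{proposition} \label{P3}
The method $f^B$ is neutral, self-consistent and decisive. For every $\varepsilon>0$ and all sufficiently large $m$, a.a.s.\ $V(f^B) \le (1/12+\varepsilon)\tau_m^2$.
\end{proposition}

\begin{proof}
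Neutrality is clear. We have $x_i=(w_i,\sum_j m_{ij}x_j)$. The lexicographic order is compatible with addition, and $(r,\dots,r^{k-1})$ is strictly increasing in $r$ in this order. This gives $SC$.

A tie in $A_1$ implies $(M^ts)_i=(M^ts)_j$ for every $t$. If the $(t+1)$-balls of $i$ and $j$ are disjoint trees, each of the $m(m-1)^t$ results on the last level around $i$ enters the difference with coefficient one. Condition on all other results. The probability of equality then tends to zero as $t \to \infty$, so $f^B$ is decisive.

In a season, $w$ is additive over the halves. It also determines the record, because the Vandermonde matrix of $\Omega$ is invertible. If a pair is not level and $\Delta_1,\Delta_2 \ge 0$, then $w_i \ge w_j$ in both halves, strictly in at least one. Hence $\Delta_0=1=\sgn(\Delta_1+\Delta_2)$. So only level pairs can violate $OP$.

Take a level pair whose $2$-balls are disjoint trees. Let $D_h$ be the difference of their Buchholz scores $Ms$ in $A_h$. The players' own results cancel, so $D_0=D_1+D_2+D_3$, where $D_1,D_2,D_3$ are independent sums of $2m(m-1)$, $2m(m-1)$ and $4m^2$ independent results. As $m \to \infty$, the standardized variables become normal, and the correlation of $D_0$ with each of $D_1,D_2$ tends to $1/2$. The signs of two such normal variables have correlation $(2/\pi)\arcsin(1/2)=1/3$. By the equality case of \eqref{e1}, the probability of a violation tends to $1/12$. The probability that some $D_h$ vanishes tends to zero, and (F2) completes the proof.
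\end{proof}

\section{Self-consistency and ties} \label{S4}

The row sum method satisfies $OP$ because it leaves level pairs tied. This section shows that a self-consistent method cannot imitate it. We must exclude the possibility that a few exceptional players are ranked so cleverly that all others with the same record become incomparable.

\begin{lemma} \label{L41}
Let $Y=(Y_1,\dots,Y_d)$ have independent coordinates with finitely many values.
\begin{itemize}
\item[(a)] Suppose that each $Y_t$ lies in a linearly ordered set and takes no value with probability above $1-\kappa$. Then every antichain of the product order has probability at most $(\kappa d)^{-1/2}$.
\item[(b)] Suppose that each $Y_t$ is either a symbol or an integer, and takes no integer with probability above $\lambda$. Let $\mathcal{A}$ be a set of vectors, each with at least one integer coordinate. Assume that no two members have the same symbols in the same positions while every integer of one exceeds the corresponding integer of the other by at least two. Then $\Prob(Y \in \mathcal{A}) \le 3d\lambda$.
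\end{itemize}
\end{lemma}

\begin{proof}
(a) This is a known consequence of Sperner's theorem; compare \citet{AGKW2009}. Generate $Y_t$ by drawing two independent copies and choosing one with a fair coin. If the copies differ in $J$ coordinates, Sperner's theorem bounds the conditional probability by $2^{-J}\binom{J}{\lfloor J/2 \rfloor} \le (J+1)^{-1/2}$. As $J$ dominates a binomial variable with parameters $d$ and $\kappa$, we have $\E(J+1)^{-1} \le 1/(\kappa d)$. Apply Jensen's inequality.

(b) Let $\zeta_t$ be the probability that $Y_t$ is an integer. Condition on the nonempty set $J$ of integer positions and on the symbols. For $t \in J$, write $Y_t$ as a nondecreasing function of a uniform variable $U_t \in [0,1]$. Raising $U_t$ by at least $\delta_t=3\lambda/\zeta_t$ raises $Y_t$ by at least two. So the preimage of $\mathcal{A}$ meets each progression $u+\mathbb{Z}\delta$ at most once. Move each of its points to the lowest point of that progression in the cube. This is an injective piecewise translation into $\{u: u_t<\delta_t \text{ for some } t\}$, a set of measure at most $\sum_{t \in J}\delta_t$. Averaging over $J$ gives at most $\sum_t \zeta_t\delta_t \le 3d\lambda$.
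\end{proof}

The next proof compares the number of descriptions of a ranking with the probability that the schedule fits one of them, in the spirit of \citet{BS2018}.

\begin{lemma} \label{L42}
There is an $\eta>0$ such that, for all sufficiently large $m$, the following holds a.a.s. No self-consistent ranking of $A_1$ has a set $E$ of at most $\eta n$ players outside which any two players with the same record are tied.
\end{lemma}

\begin{proof}
Let $p_*=\min_o p_o$, and put
\[
\eta_1=\frac{1}{60(k+1)}, \qquad \gamma=\frac{\eta_1p_*}{16}, \qquad \eta=\frac{\gamma}{6(k+1)}.
\]

\step{I. Describing the ranking.}
Take such a ranking. Call a class of tied players \emph{principal} if it has at least $n/m^2$ members or is not contained in $E$. List the remaining players in increasing order of score, and cut the list into numbered blocks of $\lceil n/m^2 \rceil$ players, the last possibly shorter. Players whose block numbers differ by at least two are not tied.

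The \emph{label} of a player is its principal class (a symbol) or its block number (an integer). There are at most $2m^2+(m+1)^{k-1} \le m^{k+1}$ labels. The \emph{profile} of a player gives the result and the opponent's label for each of its $m$ half-edges. Let $\mathcal{A}_Q$ be the set of profiles in the principal class $Q$. By $SC$:
\begin{itemize}
\item the profiles in $\mathcal{A}_Q$ without block numbers form an antichain;
\item for fixed results, the other profiles in $\mathcal{A}_Q$ satisfy the condition of Lemma~\ref{L41}(b).
\end{itemize}
The number of choices for the ordered set of symbols and for such sets $\mathcal{A}_Q$ does not depend on $n$.

\step{II. Testing a description.}
Fix the labels of all players and the sets $\mathcal{A}_Q$, and reveal $A_1$ in steps. In each step, take a player with a principal label and $d \ge m/2$ unmatched half-edges, and reveal these edges. After $t$ steps, at most $3t$ players have fewer than $m/2$ unmatched half-edges. So $\lfloor n/10 \rfloor$ steps can be made.

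The previously revealed edges of the current player all lead to principal labels. Hence any block number in its profile occurs among the $d$ new coordinates. In both cases below, these coordinates are independent up to an error $o(1)$ in total variation, and Lemma~\ref{L41} applies with a constant $\kappa>0$ and $\lambda=O(m^{-2})$. Given the past, the profile therefore lies in the required set with probability at most
\[
(\kappa m/2)^{-1/2}+3m\lambda+o(1) \le m^{-1/3}.
\]

\step{III. Some class has at least $(1-\eta_1)n$ members.}
There are $O(2^nm^{(k+1)\eta_1n})$ such descriptions. The new results are independent of the new labels. Apply part (a) to the results given the labels, with $\kappa=p_*$. Apply part (b) to the labels given the results, with $\lambda=4/m^2$, since at least $mn/2$ half-edges remain unmatched. The union bound is $O(2^nm^{n/60}m^{-n/30})$, which tends to zero for large $m$.

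\step{IV. No class is that large.}
Condition on the result of every half-edge, and hence on all records. The labels outside $E$ are a function of the record, so there are $O(2^nm^{(k+1)\eta n})$ descriptions. The partner of a half-edge with result $o$ is now uniform among the unmatched half-edges with result $-o$.

For large $m$, a.a.s.\ all but $\eta_1n/2$ players have each outcome at least $p_*m/2$ times. So, for any label and any outcome, at least $\eta_1p_*mn/4=4\gamma mn$ half-edges have this outcome and a different label. At least $2\gamma mn$ of them remain unmatched during the first $\lfloor \gamma n \rfloor$ steps. Both parts of Lemma~\ref{L41} thus apply to the labels, with $\kappa=2\gamma$ and $\lambda=1/(\gamma m^2)$. (For part (a), extend the order of the symbols to all labels arbitrarily.) The union bound is $O(2^nm^{\gamma n/6}m^{-\gamma n/3})$, which tends to zero for large $m$.
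\end{proof}

\begin{proposition} \label{P4}
There is a $\beta_* \in (0,1)$ such that, for all sufficiently large $m$ and every self-consistent method, a.a.s.\ $\beta_1,\beta_2 \ge \beta_*$.
\end{proposition}

\begin{proof}
Let $q_a$ be the share of players with record $a$ in $A_1$. Choose a largest tied group among them, and put the others, a fraction $e_a$, into $E$. Then $\sum_a q_a^2e_a \le \av{L_1|\Delta_1|}=\beta_1\tau_m+o(1)$.

At most $(2K\sqrt{m}+1)^{k-1}$ records lie within distance $K\sqrt{m}$ of the mean. By Chebyshev's inequality, the others have total share at most $K^{-2}+o(1)$. For $K \ge 1$, the Cauchy--Schwarz inequality gives
\[
|E|/n=\sum_a q_ae_a \le K^{-2}+\bigl(CK^{k-1}\beta_1\bigr)^{1/2}+o(1),
\]
where $C$ does not depend on $m$. By Lemma~\ref{L42}, the left side a.a.s.\ exceeds $\eta$. Choose $K^{-2}=\eta/2$. The second half is treated in the same way.
\end{proof}

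\section{The case of neutral scoring methods} \label{S5}

This section bounds the correlation $[\Delta_0\Delta_1]$. A function of a problem with some distinguished players or edges is \emph{invariant} if it depends only on the isomorphism class. Under $NEU$, each $\Delta_h$ is an invariant function of $(A_h,i,j)$. In the first two subsections, $m \ge 2$ is fixed and $o(1)$ refers to $n \to \infty$.

\subsection{The season does not reveal its halves}

Let $K$ be the number of colourings of the $2m$-regular rooted tree of depth $\ell$ in which each inner vertex has $m$ edges of each colour. Call these colourings \emph{admissible}.

\begin{lemma} \label{L51}
Fix $\ell$ and $q$.
\begin{itemize}
\item[(a)] Choose $q$ players independently and uniformly. Given $A_0$ and these players, the colouring of their $\ell$-balls is uniform on the $K^q$ admissible colourings, up to an expected error $o(1)$ in total variation.
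\item[(b)] Choose $q$ oriented edges independently, each uniformly among those of a prescribed colour. Their joint law with $A_0$ is within $o(1)$ in total variation of the law obtained by choosing them among all oriented edges.
\end{itemize}
\end{lemma}

\begin{proof}
The results play no role. Put $D=mn$. Let $\E_0$ refer to a uniform matching of all $2D$ half-edges, and let $Z$ count the splits compatible with it. The law of $A_0$ has density $Z/\E_0Z$, and the true split $\sigma$ is conditionally uniform among these $Z$ splits. Let $\sigma'$ be a conditionally independent copy. For an event $\mathcal{E}$, let $Z_{\mathcal{E}}$ count the compatible pairs $(\sigma,\sigma')$ for which it occurs. Separating the case $Z<\delta\E_0Z$ gives, for every $\delta>0$,
\begin{equation} \label{e4}
\Prob(\mathcal{E}) \le \delta+\frac{\E_0Z_{\mathcal{E}}}{\delta(\E_0Z)^2}.
\end{equation}

To evaluate the ratio, take two independent uniform splits. Let $S=(1+\theta)D/2$ half-edges be red in both. Let $Q$ be the probability of $\mathcal{E}$ when each of the four joint colour classes is matched uniformly, with $Q=0$ if $S$ is odd. Then
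\[
\frac{\E_0Z_{\mathcal{E}}}{(\E_0Z)^2}
=\E\left(Q\,\frac{(2D-1)!!\,((S-1)!!)^2\,((D-S-1)!!)^2}{((D-1)!!)^4}\right)
\le C\,\E\bigl(Qe^{DI(\theta)}\bigr)
\]
by Stirling's formula, where $I(\theta)=\frac{1+\theta}{2}\log(1+\theta)+\frac{1-\theta}{2}\log(1-\theta)$.

The second split can be generated by pairing the half-edges of each player at random and giving each pair opposite colours. So a player's contribution to $D\theta$ is a sum of $J$ fair signs, where $J \le m$ counts the pairs that have different colours in the first split. We have $J \le m-2$ with some probability $\rho>0$. The moment generating function of the contribution is therefore at most $(\cosh\lambda)^m(1-\rho\tanh^2\lambda)$. Taking $\tanh\lambda=\theta$, or the limit if $|\theta|=1$, shows that each value $\theta$ has probability at most $e^{-DI(\theta)}(1-\rho\theta^2)^n$. Hence, for $0<t<1$,
\[
\E\bigl(Qe^{DI(\theta)}\bigr) \le (D+1)(1-\rho t^2)^n+e^{DI(t)}\E Q.
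\]
If $\E Q$ is exponentially small, then a small $t$ and \eqref{e4} give $\Prob(\mathcal{E}) \to 0$.

The tree associated with the four-colour model carries two independent uniform admissible colourings. By (F2) and the preceding paragraph, the share of players whose ball is a tree on which $\sigma$ and $\sigma'$ agree tends to $1/K$ in probability. Its $q$th moment tends to $K^{-q}$. Up to $o(1)$, this moment is the expected sum of the squared conditional probabilities in (a). That sum equals $K^{-q}$ plus the squared Euclidean distance from the uniform distribution, which proves (a).

By (a), given $A_0$ and $q$ uniform oriented edges, any prescribed colours have conditional probability tending to $2^{-q}$. Bayes' rule gives (b).
\end{proof}

\subsection{Reduction to trees}

\begin{notation}
Fix $\ell \ge 2$. For an invariant function $F$ of $(A_h,i,j)$, let $\bar F$ be its mean over all pairs whose $\ell$-balls in $A_h$ have two given types, or zero if there is no such pair. Thus $\bar F$ is a function of two types, and it depends on $A_h$. Let $\E^{\circ}$ denote expectation over two independent copies of the coloured tree of depth $\ell$, with the season held fixed.
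\end{notation}

\begin{lemma} \label{L52}
Let $F$ be an invariant function of $(A_0,i,j)$ with $|F| \le 1$. Then
\[
\sup_g \bigl|\av{Fg}-\E^{\circ}(\bar Fg)\bigr| \to 0
\]
in probability, where $g$ ranges over the functions of the types of two coloured $\ell$-balls with $|g| \le 1$.
\end{lemma}

\begin{proof}
There are finitely many types, so we may fix $g$. Balls that are not trees are negligible. Let $g'$ be the average of $g$ over the admissible colourings. Lemma~\ref{L51}(a) with $q=4$ gives $\E\av{F(g-g')}^2 \to 0$. Furthermore, $\av{Fg'}=\av{\bar Fg'}=\E^{\circ}(\bar Fg')+o(1)$ by (F2), and $\E^{\circ}(\bar Fg')=\E^{\circ}(\bar Fg)$.
\end{proof}

The following lemma is the central step. It says that only the local part of a ranking of a half can be correlated with a ranking of the season.

\begin{lemma} \label{L53}
Let $F$ and $G$ be invariant functions of $(A_0,i,j)$ and $(A_1,i,j)$, respectively, with $|F|,|G| \le 1$. Then
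\[
\limsup_{n \to \infty} \E\av{F(G-\bar G)}^2 \le \frac{4}{\sqrt{\ell-1}}.
\]
\end{lemma}

\begin{proof}
Fix $q \ge 4$ and mark $q$ independent uniform oriented red edges. Their tails $i_1,\dots,i_q$ are independent uniform players. We have to bound $\E(\Phi_0\Psi)$, where
\[
\Phi_0=F(i_1,i_2)F(i_3,i_4), \qquad \Psi=(G-\bar G)(i_1,i_2)\,(G-\bar G)(i_3,i_4).
\]
Note that $|\Phi_0| \le 1$ and $|\Psi| \le 4$.

\step{I. Contraction.}
For a marked edge $uv$, list the other opponents $x_1,\dots,x_{2m-1}$ of $u$ in random order, with the $m-1$ red ones first. List the other opponents $y_1,\dots,y_{2m-1}$ of $v$ in the same way. Delete $u$ and $v$. Replace $x_tu$ and $vy_t$ by an oriented edge $x_ty_t$ of the same colour, with a fresh random result. The $m-1$ new red edges become marked.

Do this for all marks simultaneously, $\ell-1$ times. The neighbourhoods involved are disjoint trees with probability $1-o(1)$. Let $Y_r$ be the uncoloured and unmarked problem after $r$ contractions, and $\omega_r$ the ordered list of the results of all red edges deleted so far.

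A contraction is undone by cutting the new edges and inserting $u$ and $v$. Once the deleted players and the order of their half-edges are specified, this is a bijection on configurations, apart from the negligible cases in which edges coincide or deleted players have further edges between them. So the following holds up to $o(1)$ in total variation. The contracted problem is again a coloured configuration model; its new edges are independent uniform oriented edges of the prescribed colours; and the deleted results are independent of these and of each other.

\step{II. Averaging over blue edges.}
We construct invariant functions $\Phi_r$ of $Y_r$, its marks and $\omega_r$, with $|\Phi_r| \le 1$. Suppose that $\Phi_r$ is given. For the $a$th mark of $Y_r$, let $\xi_{a,t}$ consist of the new edge $x_ty_t$ and the results of $x_tu$ and $vy_t$. Let $\mathcal{G}$ consist of $Y_{r+1}$, $\omega_r$ and the results of the marks of $Y_r$. Undoing the contraction expresses $\Phi_r$ as a function of $\mathcal{G}$ and the $\xi_{a,t}$; set it to zero if two of the edges coincide. Since $\Phi_r$ does not see colours, it is symmetric in $\xi_{a,1},\dots,\xi_{a,2m-1}$ for each $a$.

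Define $\Phi_{r+1}$ by averaging over all $\xi_{a,t}$ with $t \ge m$, where the edges are taken uniformly from \emph{all} oriented edges of $Y_{r+1}$. Let $\Phi'$ be the same average with blue edges only. Each of $\E\Phi'^2$, $\E(\Phi'\Phi_{r+1})$ and $\E\Phi_{r+1}^2$ is the expected product of two copies of $\Phi_r$ in which the averaged variables are drawn independently. The three differ only in the colours from which edges are drawn. By Lemma~\ref{L51}(b), they agree up to $o(1)$, so $\E(\Phi'-\Phi_{r+1})^2 \to 0$.

The variable $\Psi$ is determined by the red part of the contracted problem, its marks and $\omega_{r+1}$. It does not involve the averaged variables. Therefore
\begin{equation} \label{e5}
\E(\Phi_r\Psi)=\E(\Phi'\Psi)+o(1)=\E(\Phi_{r+1}\Psi)+o(1).
\end{equation}

\step{III. Loss of variance.}
Let $\mu_r(Y_r,\omega_r)$ be the average of $\Phi_r$ over independent uniform positions of the marks, and put $v_r=\E(\Phi_r-\mu_r)^2$. No colours appear here. By Lemma~\ref{L51}(b), at a cost $o(1)$ we may treat all $\xi_{a,t}$ as independent and identically distributed given $\mathcal{G}$.

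We use the Hoeffding decomposition of $\Phi_r$ in these variables, as \citet{DKS2001} do for partial sums. By symmetry, the components involving $d_a$ variables of the $a$th mark, for each $a$, have equal norms. The averaging keeps the fraction
\[
\prod_a \binom{m-1}{d_a} \Big/ \binom{2m-1}{d_a}
\]
of them, which is at most $1/2$ unless all $d_a$ vanish. Thus $\Var(\Phi_{r+1} \mid \mathcal{G}) \le \frac12\Var(\Phi_r \mid \mathcal{G})$. The conditional means are equal, and $(Y_{r+1},\omega_{r+1})$ determines $\mathcal{G}$, so
\[
v_{r+1} \le \E\Var(\Phi_{r+1} \mid \mathcal{G})+o(1) \le \E\Phi_r^2-\E\Phi_{r+1}^2+o(1).
\]
The right side telescopes. Hence some $r \le \ell-1$ has $v_r \le 1/(\ell-1)+o(1)$, and \eqref{e5} yields
\[
|\E(\Phi_0\Psi)| \le |\E(\mu_r\Psi)|+4/\sqrt{\ell-1}+o(1).
\]

\step{IV. Exchanging the marks.}
Write $\omega_r=(\omega^1,\dots,\omega^q)$, where $\omega^a$ comes from the $a$th original mark. Each $\omega^a$ has at most $W$ possible values, with $W$ independent of $q$ and $n$. Up to an event of probability $o(1)$, the pairs $(i_a,\omega^a)$ are independent and identically distributed given $A_1$. The law of $\omega^a$ given $(A_1,i_a)$ depends only on the type of the $\ell$-ball of $i_a$ in $A_1$, since $r+1 \le \ell$. By the definition of $\bar G$, the function $\Psi$ evaluated at any four different marks has mean zero given $(A_1,\omega_r)$.

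Let $\pi$ be uniform among the permutations with $\omega^{\pi(a)}=\omega^a$ for all $a$. Let $\Psi_\pi$ be the value of $\Psi$ at the marks $\pi(1),\dots,\pi(4)$. Permuting the marks and their random choices by $\pi$ preserves the joint law and changes neither $Y_r$ nor $\omega_r$. So $\E(\mu_r\Psi)=\E(\mu_r\E_\pi\Psi_\pi)$.

For two independent such permutations, the two quadruples meet with probability at most $16W/q$, because the reciprocal of $|\{b:\omega^b=\omega^a\}|$ has mean at most $W/q$. Disjoint quadruples give conditionally independent values with mean zero. Hence $\E(\E_\pi\Psi_\pi)^2 \le 256W/q+o(1)$, and $|\E(\mu_r\Psi)| \le 16\sqrt{W/q}+o(1)$. Let $n \to \infty$ and then $q \to \infty$.
\end{proof}

\subsection{Correlation on trees}

\begin{lemma} \label{L54}
Let $(Z_t,Z'_t)_{t \ge 1}$ be independent pairs of jointly normal standard variables with correlation $1/2$. If $F$ and $G$ have mean zero and values in $[-1,1]$, then $\E(F(Z)G(Z')) \le 1/3$. Equality implies that $F(Z)=G(Z)=\sgn\sum_t u_tZ_t$ almost surely, for some $u$ with $\sum_t u_t^2=1$.
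\end{lemma}

\begin{proof}
Put $S(F)=\E(F(Z)F(Z'))$. Two published results apply to $\pm1$-valued functions with mean zero in finite dimension. First, $S(F) \le (2/\pi)\arcsin(1/2)=1/3$ \citep{Borell1985}. Second, for each $\varepsilon>0$ there is a $\delta>0$, independent of the dimension, such that $S(F)>1/3-\delta$ implies $\E(F\sgn\sum_t u_tZ_t) \ge 1-\varepsilon$ for some unit vector $u$ \citep{MN2015}.

Both statements extend to $[-1,1]$-valued functions with mean zero. These are weak limits of $\pm1$-valued ones, and $S$ is weakly continuous on bounded sets in finite dimension. Both statements then extend to infinitely many variables by martingale convergence. If $S(F)=1/3$, the signs obtained as $\varepsilon \to 0$ converge to $F$ in $L^1$. Their distances are proportional to the angles between the vectors $u$, so these vectors converge as well. Finally, $\E(F(Z)G(Z'))$ is a positive definite bilinear form, and the Cauchy--Schwarz inequality gives the claim.
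\end{proof}

\begin{definition}
\emph{Score of the Buchholz type}: For a function $c:\Omega^2 \to \mathbb{R}$, let $B^c_i=\sum c(r_{ix},r_{xy})$, where $x$ runs over the opponents of $i$, and $y$ over the other opponents of $x$.
\end{definition}

Among players with the same record, $c(r,r')=r'$ gives the Buchholz order, and $c(r,r')=(1+r)r'$ gives the Sonneborn--Berger order.

Let $\E_{a,b}$ be $\E^{\circ}$ conditioned on both roots having the record $a$ on their red edges and the record $b$ on all their edges. Call $(a,b)$ \emph{typical} if $|a_o-mp_o|$ and $|b_o-2mp_o|$ are at most $m^{2/3}$ for every $o$.

\begin{lemma} \label{L55}
For every $\varepsilon>0$ there are $\delta>0$ and $m_0$ with the following property. Let $m \ge m_0$ and $\ell \ge 2$, and let $(a,b)$ be typical. Let $F$ be a function of the uncoloured types of the two trees, and $G$ a function of the types of the red balls of their roots. Suppose that both have values in $[-1,1]$ and change sign when the trees are exchanged. Then:
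\begin{itemize}
\item[(a)] $\E_{a,b}(FG) \le \frac14\E_{a,b}(F^2+G^2)+\varepsilon$;
\item[(b)] $\E_{a,b}(FG) \le 1/3+\varepsilon$;
\item[(c)] if $\E_{a,b}(FG) \ge 1/3-\delta$, then $\E_{a,b}\bigl(F\sgn(B^c_1-B^c_2)\bigr) \ge 1-\varepsilon$ for some $c$, where $1$ and $2$ denote the roots.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof, $o(1)$ refers to $m \to \infty$. Fix the results at the roots in the same way in both trees. The \emph{branches} below the opponents of the roots fall into $2k$ groups $g$, according to the root and its result. Group $g$ has $b_g$ branches, of which $a_g$ hang on red edges. The remaining results are independent. By antisymmetry, $F$ and $G$ have mean zero.

\step{I. An orthogonal expansion.}
We use a basis indexed by trees; \citet{GMS2024} use a similar one for Poisson trees. Take an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{k-1}$ of $L^2(\Omega,p)$. Giving each edge of each branch an index in $\{0,\dots,k-1\}$ defines an element of the product basis. The \emph{pattern} $\alpha$ of a branch is the isomorphism class of the smallest indexed subtree containing its top vertex and all edges with nonzero index. Let $|\alpha|$ be its number of edges.

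The function $F$ is invariant under automorphisms of the branches and permutations within the groups. An orbit of basis elements is described by the numbers $\nu_{g,\alpha}$ of branches in group $g$ with the nonempty pattern $\alpha$. Put $|\nu|=\sum\nu_{g,\alpha}(1+|\alpha|)$. The normalized orbit sums $H_\nu$ form an orthonormal basis of the invariant functions. Define $H'_\nu$ in the same way on the red balls. Each red orbit is contained in the full orbit with the same $\nu$, so
\begin{equation} \label{e6}
\E_{a,b}(FG)=\sum_{\nu \ne 0}\Lambda_\nu\hat F_\nu\hat G_\nu,
\end{equation}
where $\hat F_\nu$ and $\hat G_\nu$ are the coefficients in the two bases, and $\Lambda_\nu^2$ is the size of the red orbit divided by that of the full orbit.

Counting embeddings shows that $\Lambda_\nu^2$ is zero or a product of $|\nu|$ factors. They have the form $(a_g-t)/(b_g-t)$ at the roots and $(m-1-t)/(2m-1-t)$ below, with $0 \le t<|\nu|$. Hence $\Lambda_\nu \le (1/2+o(1))^{|\nu|/2}$ uniformly. Since $|\nu| \ge 2$ for $\nu \ne 0$, this proves (a). Moreover, $\Lambda_\nu \to 2^{-|\nu|/2}$ for each fixed $\nu$ of depth at most $\ell$.

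\step{II. The normal limit.}
Suppose that (b) or (c) fails. Take a sequence of counterexamples with $m \to \infty$, and with $\delta \to 0$ in the case of (c). We may assume that $\ell \to \infty$, since functions of a tree are also functions of a deeper tree.

Let $\varphi_\alpha$ be the normalized orbit sum of $\alpha$ on one branch, and put
\[
Z_{g,\alpha}=b_g^{-1/2}\sum_{x \in g}\varphi_\alpha(x).
\]
The $\varphi_\alpha$ are centred and orthonormal, and $\varphi_\alpha$ has degree at most $|\alpha|$. By hypercontractivity on finite product spaces \citep[Chapter~10]{ODonnell2014}, each of its moments is bounded independently of $m$. So the $Z_{g,\alpha}$ converge jointly to independent standard normal variables.

Let $h_\nu$ be the normalized Hermite polynomial with degrees $\nu_{g,\alpha}$. As usual for symmetric statistics \citep{RV1980}, $H_\nu-h_\nu(Z) \to 0$ in probability. Indeed, the coefficient of $t^\nu$ in
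\[
\prod_g\prod_{x \in g}\Bigl(1+b_g^{-1/2}\sum_\alpha t_{g,\alpha}\varphi_\alpha(x)\Bigr)
\]
is $(1+o(1))H_\nu/\sqrt{\nu!}$. By the law of large numbers and the moment bounds, the formal logarithm of this product is $\sum(t_{g,\alpha}Z_{g,\alpha}-t_{g,\alpha}^2/2)$, up to coefficients that tend to zero in probability. Its exponential is the generating function of the Hermite polynomials.

Pass to a subsequence on which $(F,Z)$ converges in law. Let $F^*(Z)$ be the conditional expectation of the limit of $F$ given the limit of $Z$. It has mean zero and values in $[-1,1]$. As $FH_\nu$ is bounded in $L^2$, the Hermite coefficients of $F^*$ are $\lim\hat F_\nu$. Construct $G^*$ in the same way from the red balls. The terms of \eqref{e6} with large $|\nu|$ have a uniformly small sum, so
\[
\lim\E_{a,b}(FG)=\sum_\nu 2^{-|\nu|/2}\hat F^*_\nu\hat G^*_\nu.
\]

\step{III. The extremal functions.}
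Apply to $G^*$ the Gaussian noise operator with correlation $2^{(1-|\alpha|)/2}$ in each coordinate $(g,\alpha)$. The resulting function $G^{**}$ has mean zero and values in $[-1,1]$. The last sum equals $\E(F^*(Z)G^{**}(Z'))$ with all correlations equal to $1/2$. By Lemma~\ref{L54}, it is at most $1/3$, which proves (b).

In the case of (c) there is equality, so $F^*=G^{**}=\sgn\sum u_{g,\alpha}Z_{g,\alpha}$. Then $\|G^{**}\|_2=1 \ge \|G^*\|_2$, so no Hermite coefficient has been reduced. Hence $u_{g,\alpha}=0$ unless $|\alpha|=1$. By antisymmetry, exchanging the roots changes the sign of $u$. For finite $m$, the sum $\sum u_{g,\alpha}Z_{g,\alpha}$ therefore has the form $B^c_1-B^c_2$. The expected product of its sign and $F$ tends to one, a contradiction.
\end{proof}

\begin{proposition} \label{P5}
For every $\varepsilon>0$ there are $\delta>0$ and $m_0$ such that the following hold a.a.s.\ for every $m \ge m_0$ and every neutral method:
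\begin{itemize}
\item[(a)] $[\Delta_0\Delta_h] \le \min\{1/3,(\beta_0+\beta_h)/4\}+\varepsilon$ for $h=1,2$;
\item[(b)] if $[\Delta_0\Delta_1] \ge 1/3-\delta$, then there are functions $c_b$ such that $[\Delta_0\sgn(B^{c_b}_i-B^{c_b}_j)] \ge 1-\varepsilon$, where the scores and the common record $b$ of the pair are taken in $A_0$.
\end{itemize}
\end{proposition}

\begin{proof}
By symmetry, take $h=1$. Apply Lemma~\ref{L53} to $F=L_0\Delta_0$ and $G=L_1\Delta_1$, and then apply Lemma~\ref{L52}. Types determine records and $L=L_0L_1$, so
\begin{equation} \label{e7}
[\Delta_0\Delta_1]=\sum_{a,b}\pi_{a,b}\,\E_{a,b}(\bar\Delta_0\bar\Delta_1)+e_\ell.
\end{equation}
Here $\pi_{a,b}$ is the probability of $(a,b)$ given that the two roots are level, and the error satisfies $\lim_{\ell \to \infty}\limsup_{n \to \infty}\Prob(|e_\ell|>t)=0$ for every $t>0$. Lemma~\ref{L55} is uniform in $\ell$, and our claims do not involve $\ell$. So this error can be made negligible by letting $\ell \to \infty$ after $n \to \infty$.

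By Hoeffding's inequality, the atypical $(a,b)$ have total weight at most $4k\tau_m^{-2}e^{-m^{1/3}}$, which tends to zero as $m \to \infty$. The functions $\bar\Delta_h$ are antisymmetric, and $\bar\Delta_h^2 \le \overline{|\Delta_h|}$. Moreover,
\[
\sum_{a,b}\pi_{a,b}\,\E_{a,b}\overline{|\Delta_h|}=\beta_h+o(1),
\]
by Lemma~\ref{L52} for $h=0$ and by (F2) for $h=1$. Parts (a) and (b) of Lemma~\ref{L55} now give (a).

For (b), let $\delta'$ be given by Lemma~\ref{L55} for $\varepsilon/2$. For large $m$, every typical term in \eqref{e7} is at most $1/3+\delta$, and the atypical weight is at most $\delta$. By Markov's inequality, the terms that are atypical or below $1/3-\delta'$ have weight $O(\delta/\delta')$. Choose $\delta$ so that this weight is at most $\varepsilon/8$. Each remaining term has a function $c$ as in Lemma~\ref{L55}(c). The expectation in the conclusion of that part does not depend on $a$, so $c$ can be chosen as a function of $b$. Consequently, the mean of $\bar\Delta_0\sgn(B^{c_b}_1-B^{c_b}_2)$ over level roots is at least $1-3\varepsilon/4$. Lemma~\ref{L52} transfers this bound to the season.
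\end{proof}

\section{The frequency of violations} \label{S6}

It remains to relate the two halves to each other.

\begin{lemma} \label{L61}
For a neutral method, put $y=\beta_1+\beta_2-\beta_1\beta_2$. Up to errors that tend to zero in probability,
\[
[\Delta_1\Delta_2]=0 \qquad \text{and} \qquad [\,|\Delta_1+\Delta_2|\,]=[\max\{|\Delta_1|,|\Delta_2|\}]=y.
\]
\end{lemma}

\begin{proof}
Let $G_1$ and $G_2$ be bounded invariant functions of a pair in $A_1$ and $A_2$, respectively. In the configuration model, relabelling $A_2$ by a uniform permutation does not change the joint law. Over this permutation, $\av{G_1G_2}$ has mean $\av{G_1}\av{G_2}+O(1/n)$ and variance $O(1/n)$. So $\Delta_1$ and $\Delta_2$ are asymptotically independent over the level pairs, and $\Delta_h$ takes each of the values $\pm1$ with frequency $\beta_h/2$. The formulas follow.
\end{proof}

\subsection{A quantitative impossibility result}

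\begin{theorem} \label{T1}
There are $c>0$ and $m_0$, depending only on the distribution $p$, such that for every $m \ge m_0$ and every neutral and self-consistent scoring method $f$, a random season a.a.s.\ satisfies
\[
V(f) \ge c\,\tau_m^2.
\]
The order $\tau_m^2 \asymp m^{-(k-1)}$ cannot be improved.
\end{theorem}

\begin{proof}
Take $\beta_*$ from Proposition~\ref{P4}, and apply Proposition~\ref{P5}(a) with $\varepsilon=\beta_*/48$. Put $v=[\mathbf{1}_V]$. Inequalities \eqref{e2} and \eqref{e3} and Lemma~\ref{L61} give
\[
y-4v \le [\Delta_0\Delta_1]+[\Delta_0\Delta_2]+o(1), \qquad \beta_0 \le y+v+o(1).
\]
If $y \ge 5/6$, the bound $1/3+\varepsilon$ on the correlations yields $4v \ge 1/6-2\varepsilon-o(1) \ge 1/8-o(1)$.

If $y<5/6$, then $\beta_* \le \beta_h \le y<5/6$ for $h=1,2$. The other bound on the correlations yields
\[
y-4v \le \frac{y+v}{2}+\frac{\beta_1+\beta_2}{4}+2\varepsilon+o(1),
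\]
and hence
\[
\frac{9v}{2} \ge \frac{\beta_1(1-\beta_2)+\beta_2(1-\beta_1)}{4}-2\varepsilon-o(1) \ge \frac{\beta_*}{24}-o(1).
\]
In both cases $v \ge \beta_*/108-o(1)$. Since $V(f) \ge v\av{L}$, we may take $c=\beta_*/200$. Proposition~\ref{P3} shows that the order is exact.
\end{proof}

\subsection{The optimal methods}

\begin{theorem} \label{T2}
For every $\varepsilon>0$ there is an $m_0$ such that, for every $m \ge m_0$ and every neutral scoring method $f$, a random season a.a.s.\ satisfies
\[
V(f)+\frac{T(f)}{4} \ge \Bigl(\frac{1}{12}-\varepsilon\Bigr)\tau_m^2
\qquad \text{and} \qquad
V(f^B) \le \Bigl(\frac{1}{12}+\varepsilon\Bigr)\tau_m^2.
\]
If $f$ is decisive, the term $T(f)/4$ may be omitted.
\end{theorem}

\begin{proof}
Average \eqref{e1} over the level pairs. By Lemma~\ref{L61} and Proposition~\ref{P5}(a),
\begin{equation} \label{e8}
[4\cdot\mathbf{1}_V+\mathbf{1}_T] \ge 1-[\Delta_0\Delta_1]-[\Delta_0\Delta_2]-o(1) \ge \frac13-2\varepsilon-o(1).
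\end{equation}
Multiply by $\av{L}/4$. For a decisive method, $T(f) \to 0$ in probability. The bound for $f^B$ is Proposition~\ref{P3}.
\end{proof}

So the iterated Buchholz method is asymptotically optimal among all neutral and decisive methods, whether or not they are self-consistent. With wins and losses only, the optimal share is $(1+o(1))/(12\pi m)$ as $m \to \infty$. The last theorem gives a converse.

\begin{theorem} \label{T3}
For every $\varepsilon>0$ there are $\delta>0$ and $m_0$ such that the following holds a.a.s.\ for every $m \ge m_0$ and every neutral scoring method $f$. If
\[
V(f)+\frac{T(f)}{4} \le \Bigl(\frac{1}{12}+\delta\Bigr)\tau_m^2,
\]
then there are functions $c_b:\Omega^2 \to \mathbb{R}$, which may depend on the season, such that
\[
\Delta_0(i,j)=\sgn\bigl(B^{c_b}_i-B^{c_b}_j\bigr) \ne 0
\]
for all but a fraction $\varepsilon$ of the level pairs. Here the scores and the common record $b$ are taken in $A_0$.
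\end{theorem}

\begin{proof}
For large $m$, Proposition~\ref{P5}(a) gives $[\Delta_0\Delta_2] \le 1/3+\delta$. The first inequality of \eqref{e8} then implies $[\Delta_0\Delta_1] \ge 1/3-6\delta$. If $\delta$ is small enough, Proposition~\ref{P5}(b) applies. A product of two signs is positive only if they are equal and nonzero, which proves the claim.
\end{proof}

\begin{remark}
The row sum method is neutral and has $V=0$. Hence neither $SC$ in Theorem~\ref{T1} nor the term $T(f)/4$ in Theorem~\ref{T2} can be dropped. Ranking the players by their labels gives $V=0$ and $T \to 0$, so Theorem~\ref{T2} needs neutrality.
\end{remark}

\section{Conclusions} \label{S7}

In our model, the conflict between self-consistency and order preservation is typical. If the number of matches is a large constant, any neutral and self-consistent method exhibits it in almost every large season, for a positive share of all pairs (Theorem~\ref{T1}). The smallest possible share decreases polynomially with the number of matches, and the exponent is determined by the number of outcomes.

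The results have three messages for organizers, as far as the model applies. First, violations can be confined to players with equal records in both halves, and a finer scale of results makes them rarer. Second, once ties must be broken in a neutral way, self-consistency has asymptotically no further cost (Theorem~\ref{T2}). Third, an organizer who must break ties neutrally and cares only about order preservation is still led to the results of the opponents, through a score of the Buchholz type (Theorem~\ref{T3}).

Several questions remain open. We have not determined the best constant in Theorem~\ref{T1} for self-consistent methods that leave a positive share of ties, and we do not know whether that theorem needs neutrality. The proofs give no useful value of $m_0$. Finally, players of different strengths and pairings that depend on earlier results, as in the Swiss system, are outside our model.

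\end{document}
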